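\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Dimension of Rotation Manifolds\\ under No-Collision Transportation Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rotations of a planar image form a Lipschitz curve in Wasserstein space. We ask what the dimension of this curve becomes under no-collision distances, which Negrini and Nurbekyan proposed as an inexpensive replacement for Wasserstein distances in manifold learning. For the quadratic cost and alternating vertical and horizontal cuts, we prove that the Hausdorff dimension is at most four, and we construct a black-and-white image for which it equals four. Images with this property are dense in total variation, and the effect is already present in the discrete features used in computations. For the cost with exponent $p$ the largest dimension is $2p$. We also prove that the dimension is at most $3p$ for every schedule of vertical and horizontal cuts, however unbalanced.
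\end{abstract}

\section{Introduction}

Manifold learning starts from the expectation that data generated by a few parameters form a set of low dimension. Whether this is true depends on the distance. For images viewed as probability measures, the Wasserstein distance behaves well: moving every point by at most $h$ changes the image by at most $h$. Smooth families of motions therefore give sets whose dimension does not exceed the number of parameters.

Wasserstein distances are costly, and Negrini and Nurbekyan~\cite{NN} proposed replacing them by the no-collision distances of~\cite{NIO}. These are obtained by repeatedly cutting two measures into halves of equal mass, in directions prescribed by a slicing schedule, and matching the corresponding pieces. It is shown in~\cite{NN} that translations and dilations are recovered exactly, whereas the rotations of an image need not be isometric to a circle. This leaves a more basic question: \emph{is the rotation manifold still one-dimensional, and if not, how large can its dimension be?}

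We answer this question for alternating vertical and horizontal cuts, the schedule used in the experiments of~\cite{NN}. With the quadratic cost, the largest possible Hausdorff dimension is exactly four. More precisely, we construct one compact set such that, throughout an interval of angles, any two of its rotations that differ by $h$ are at distance $h^{1/4}$ up to logarithmic factors. The resulting one-parameter data set admits no bi-Lipschitz embedding in $\R^3$. For the cost with exponent $p$, the same set attains the largest possible dimension, which is $2p$.

The upper bound uses that alternating cuts shrink cells in both directions at the same rate. A general schedule may postpone one direction for arbitrarily long, so one might expect arbitrarily large dimensions. We prove that this does not happen: the dimension is at most $3p$ for all schedules of vertical and horizontal cuts. The reason is specific to rotations. Long thin cells cause trouble only when nearby parallel lines see very different distributions of mass, and for a bounded image this can occur only in few directions.

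Section~\ref{sec:prior} reviews related results, and Section~\ref{sec:prelim} contains definitions and first estimates. We treat the alternating schedule in Section~\ref{sec:alt} and general schedules in Section~\ref{sec:general}. Section~\ref{sec:ml} draws consequences for finite data sets.

\section{Prior work}\label{sec:prior}

For images with sharp edges, the $L^2$ distance between pixel intensities typically grows like the square root of the change in the motion parameter~\cite{DG,WDCB}. This doubles the dimension. Transportation distances, as used in Wassmap~\cite{HHK}, avoid this loss of regularity. In particular, \cite[Section~5]{NN} proves that a rotation manifold is a Lipschitz curve of constant speed in $W_2$. For no-collision distances, the same section rules out an isometry with a circle for off-center ellipses by comparing quarter turns. That argument does not involve small angles.

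For linearized optimal transportation (LOT), dimension bounds follow from stability estimates. Two rotating point masses already produce square-root behavior~\cite{MDC}, and general H\"older bounds were proved in~\cite{MDC,DM}. The optimal exponent $1/3$ with respect to $W_2$ was found recently, for uniform reference measures on convex bodies~\cite{OAI} and for log-concave ones~\cite{WW}. Hence, with a Gaussian reference, the LOT rotation manifold of a compactly supported image has dimension at most three. Our example exceeds this value.

Recursive median couplings also appear in the recent works~\cite{HiMAP,SRRM}, and quantitative stability of no-collision maps is mentioned as an open direction in~\cite[Section~3]{NN}. We know of no earlier result on the dimension of rotation manifolds in these distances. Unstable pairs of measures would not settle the question, since a lower bound on the dimension requires a single image that is unstable under rigid rotation at many angles and scales at once.

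Several of our tools have precedents. The partitions are median kd-trees, whose behavior for moving points is studied in~\cite{AGG}. Lemma~\ref{lem:size} is the side-length count used for median trees in~\cite[Chapter~20]{DGL}. Lemma~\ref{lem:mismatch} is a continuous relative of the fact that one update of a kd-tree inserts and removes at most one point at each node~\cite{AA}. The use of sines and cosines at geometric frequencies is borrowed from snowflake embeddings~\cite{Assouad}. Lemma~\ref{lem:smoothing} combines the classical half-derivative gain of the Radon transform~\cite{Natterer} with a sampling argument familiar from the large sieve~\cite{Gallagher}.

\section{Preliminaries on no-collision maps and rotation manifolds}\label{sec:prelim}

\subsection{No-collision transportation maps}

We write $z=(x,y)$ for points of the plane, and $|\cdot|$ for the length of an interval or a word and for the area of a set. As in~\cite{NN}, let $\cK$ be the class of compactly supported probability measures $\mu=f\,dz$ that give no mass to the boundary of their support and satisfy $0<c_\mu\le f\le C_\mu$ $\mu$-a.e.

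A \emph{schedule} $\cS$ prescribes a vertical or a horizontal cut for each finite binary word $b$, so that both kinds occur infinitely often along every infinite word. Given $\mu$, start with a rectangle $Q^\mu_\emptyset$ containing its support. Divide each $Q^\mu_b$ by a line of the prescribed direction into rectangles of equal mass, $Q^\mu_{b0}$ (left or lower) and $Q^\mu_{b1}$. We call $Q^\mu_b$ the \emph{cell} with \emph{address} $b$ and \emph{depth} $|b|$. It has mass $2^{-|b|}$ and is unique up to a $\mu$-null set. The \emph{alternating schedule} $\cA$ cuts vertically at even depths and horizontally at odd depths.

\begin{theorem}[\cite{NIO}; {\cite[Section~3]{NN}}]\label{thm:exist}
For $\mu,\nu\in\cK$ there is a $\mu$-a.e.\ unique map $T_\mu^\nu$ that pushes $\mu$ to $\nu$ and sends $\mu$-almost all of $Q_b^\mu$ into $Q_b^\nu$ for every $b$. For $1\le p<\infty$,
\[
W_{\cS,p}(\mu,\nu)=\Big(\int|T_\mu^\nu(z)-z|^p\,d\mu(z)\Big)^{1/p}
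\]
is a metric on $\cK$.
\end{theorem}

In computations each cell is replaced by its center of mass $z_b(\mu)$. For the alternating schedule stopped at depth $m$, this gives
\[
\hat W_{m,p}(\mu,\nu)=\Big(\sum_{|b|=m}2^{-m}|z_b(\mu)-z_b(\nu)|^p\Big)^{1/p}.
\]
By Jensen's inequality, $\hat W_{m,p}\le\hat W_{m+1,p}\le W_{\cA,p}$.

\subsection{Rotation manifolds}

Let $R_t$ be the counterclockwise rotation by $t$ about the origin. For $\mu_0\in\cK$ put
\[
\mu_t=R_t\sharp\mu_0,\qquad \cM(\mu_0)=\{\mu_t:t\in[0,2\pi]\}.
\]
We denote Hausdorff and upper box dimensions by $\dim_H\le\overline{\dim}_B$. A map that is H\"older with exponent $\gamma>0$ multiplies either dimension by at most $1/\gamma$.

In all general estimates we rescale so that $\mu_0$ is supported in the unit disk, and we let $M\ge1$ bound its density. Then
\begin{equation}\label{eq:p1}
W_{\cS,p}^p(\mu_s,\mu_t)\le2^{p-1}W_{\cS,1}(\mu_s,\mu_t).
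\end{equation}
We write $Q_b^t$ for the cells of $\mu_t$, starting from $[-1,1]^2$, and $H_b^t$ for their heights. Constants $C,c>0$ may depend on $M$ and $p$, but never on the schedule.

\begin{lemma}\label{lem:size}
Let $\cT$ be a finite set of words that contains exactly one prefix of each infinite word. Let $j(b)$ be the number of horizontal cuts leading to $b$. Then
\[
\sum_{b\in\cT}2^{-|b|}\,2^{j(b)}H_b^t=2.
\]
The analogous identity holds for widths and vertical cuts.
\end{lemma}

\begin{proof}
The identity holds for $\cT=\{\emptyset\}$, and replacing a word by its two children does not change the sum.
\end{proof}

Next we compare the partitions at two angles $s,t$. Let $h=|t-s|$, let $Z=(X,Y)$ have law $\mu_s$, and put $Z'=(X',Y')=R_{t-s}Z$. Then $|Z-Z'|\le h$. Define
\[
e_b=\Pb(Z\in Q_b^s,\ Z'\notin Q_b^t)=\Pb(Z\notin Q_b^s,\ Z'\in Q_b^t).
\]

\begin{lemma}\label{lem:mismatch}
Suppose that the cuts leading to $b$ form $r$ runs of parallel cuts. Then $e_b\le4Mhr$. Moreover, if $e_b<2^{-|b|}$, then $\operatorname{dist}(Q_b^s,Q_b^t)\le h$.
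\end{lemma}

\begin{proof}
Let $\Omega,\Omega'$ be events of equal probability, and suppose that $\Omega_1=\Omega\cap\{X\le c\}$ and $\Omega_1'=\Omega'\cap\{X'\le c'\}$ also have equal probability. We claim that
\[
\Pb(\Omega_1\setminus\Omega_1')\le\Pb(\Omega\setminus\Omega')+2Mh.
\]
Both sides are unchanged when primed and unprimed objects are exchanged, so we may assume $c\le c'$. Then $\Omega_1\setminus\Omega_1'$ is contained in $(\Omega\setminus\Omega')\cup\{c-h<X\le c\}$, which gives the claim. The same argument applies to the other three kinds of coordinate half-planes.

A run of parallel cuts keeps the part of a cell between two quantiles whose levels depend only on the address. It therefore amounts to two such truncations, and the bound on $e_b$ follows. If $e_b<2^{-|b|}$, the event $\{Z\in Q_b^s,\ Z'\in Q_b^t\}$ has positive probability, which gives the last assertion.
\end{proof}

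Simple images, such as two disjoint disks, already have dimension at least two for the quadratic cost. The mechanism is the one in the example of~\cite{MDC}.

\begin{proposition}\label{prp:two}
Suppose that the support of $\mu_0\in\cK$ is the union of two nonempty compact sets $K_1,K_2$ that are strictly separated by a line. Then $\dim_H(\cM(\mu_0),W_{\cS,p})\ge p$ for every schedule.
\end{proposition}

\begin{proof}
Let $q=\mu_0(K_1)\in(0,1)$, $d=\operatorname{dist}(K_1,K_2)$, and $g(t)=\mu_t(R_tK_1\cap Q_0^t)$. By Lemma~\ref{lem:mismatch}, $g$ is continuous. At the two angles that make the separating line parallel to the first cut, it takes the different values $\min(q,\frac12)$ and $\max(q-\frac12,0)$. Choose an interval of length $d/2$ on which $g$ is not constant.

For $s,t$ in this interval, the no-collision map moves mass at least $|g(t)-g(s)|$ from $R_sK_1$ to $R_tK_2$ or from $R_sK_2$ to $R_tK_1$. Thus
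\[
(d/2)^p\,|g(t)-g(s)|\le W_{\cS,p}^p(\mu_s,\mu_t).
\]
So $\mu_t\mapsto g(t)$ is a $p$-H\"older map onto a nondegenerate interval.
\end{proof}

\section{The alternating schedule}\label{sec:alt}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
Let $\mu_0\in\cK$ and $0<h=|t-s|\le1/2$. Then
\[
W_{\cA,p}^p(\mu_s,\mu_t)\le C\,h^{1/2}\log^{1/2}(1/h).
\]
In particular, $\overline{\dim}_B(\cM(\mu_0),W_{\cA,p})\le2p$.
\end{theorem}

\begin{proof}
Let $k\ge0$ be the largest integer with $8Mhk<4^{-k}$. By Lemma~\ref{lem:mismatch}, corresponding cells of depth $2k$ are within distance $h$. By Lemma~\ref{lem:size}, their average width and average height are $2^{1-k}$. Therefore $W_{\cA,1}(\mu_s,\mu_t)\le h+8\cdot2^{-k}$. We have $k\le\log_4(1/h)$, and maximality gives $4^{-k-1}\le8Mh(k+1)$. The result follows from~\eqref{eq:p1}.
\end{proof}

\subsection{A block with one frequency}

The lower bound rests on the following idea. A cut that meets the image only in a bar of thickness $2^{-k}$ moves by $2^{-k}$ when an area $4^{-k}$ changes sides. We arrange for rotation to supply an imbalance of this size that oscillates with frequency $4^k$, and for $2^k$ cuts to respond together. Each of them then makes a cell trade part of the bar for mass that lies a unit distance away.

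For the rest of this section, $|t|\le t_0=\arctan(1/20)$. Put
\[
\tau=\tan t,\qquad \xi=x-\tau y,\qquad \eta=y+\tau x,
\]
so that $R_tz=(\xi,\eta)\cos t$. Rather than rotating a set, we keep it fixed and halve its area alternately along level lines of $\xi$ and $\eta$. We call the resulting pieces, up to null sets, its \emph{$t$-cells}. They commute with translations and positive homotheties of the set. If $V$ is a $t$-cell of even depth of a set $E$, then the $t$-cells of $V$ are $t$-cells of $E$.

Let $\cD_l$ be the family of dyadic subintervals of $[0,1]$ of length $2^{-l}$, and let $x_I$ be the midpoint of $I$. For $I\in\cD_l$ with $l\ge1$, let $U_I$ be the closed disk with center $(x_I,|I|)$ and radius $|I|/8$. These disks are pairwise disjoint.

\begin{lemma}\label{lem:tree}
Let $\sigma>0$ and $1\le k\le\infty$. For each $I\in\cD_l$, $1\le l\le k$, let $E_I\subset U_I$ have area $\sigma|I|^2$. If $k<\infty$, suppose also that $|a|\le2^{-k}/8$ and that we are given sets
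\[
F_I\subset\{\xi\in a+I,\ y\le|I|/2\},\qquad |F_I|=\sigma|I|^2,\qquad I\in\cD_k.
\]
Then each of the sets $E_I$ and $F_I$ is a $t$-cell of the union of all of them. Its depth is $2\log_2(1/|I|)$, and its address does not depend on $t$ or $a$.
\end{lemma}

\begin{proof}
If $k=\infty$, put $a=0$. On $U_I$ we have $|\xi-x_I|\le(\frac18+\frac9{160})|I|<|I|/4$, so $U_I\subset\{\xi\in a+I\}$. Let $C_I$ be the union of the $E_{I'}$ with $I'\subsetneq I$ and the $F_{I'}$ with $I'\subseteq I$. Summing areas, with $2^{-\infty}=0$, gives
\[
|C_I|=\sigma|I|(|I|-2^{-k})+\sigma|I|2^{-k}=\sigma|I|^2.
\]
Also, $C_I\subset\{\xi\in a+I,\ y\le\frac9{16}|I|\}$.

The whole set is $C_{[0,1]}$. Suppose that $C_I$ is a $t$-cell of depth $2l$, where $I\in\cD_l$ and $l<k$. The line $\xi=a+x_I$ divides it into the sets $E_{I'}\cup C_{I'}$, with $I'$ a half of $I$, and these have equal area. Since $\eta=(1+\tau^2)y+\tau\xi$, the values of $\eta$ on $E_{I'}$ exceed those on $C_{I'}$ by at least
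\[
\Big(\frac78-\frac9{16}-\frac1{20}\Big)|I'|>0.
\]
As $|E_{I'}|=|C_{I'}|$, the next cut separates these two sets. We conclude by induction, noting that $C_I=F_I$ for $I\in\cD_k$.
\end{proof}

\begin{proposition}\label{prp:block}
Let $\sigma=10^{-4}$, $k\ge1$, and $\phi\in\{\sin,\cos\}$. There is a compact set $\Gamma_{k,\phi}\subset\{|z|\le11\}$ of area $256\sigma$, with null boundary, and there are $2^k$ addresses of length $2k+9$ with the following property. For every $|t|\le t_0$, each $t$-cell with one of these addresses has its center of mass at a height $\bar y$ satisfying
\begin{equation}\label{eq:height}
\Big|\bar y+\frac12-\frac{\phi(4^kt)}8\Big|\le\frac1{100}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\theta=\sigma2^{-k-1}$ and $a(t)=2^{-k}\phi(4^kt)/8$.

\emph{Step 1: the disks and the bar.} For $I\in\cD_l$, $1\le l\le k$, let $E_I$ be the disk of area $\sigma|I|^2$ concentric with $U_I$. For $I\in\cD_k$, let $P_I$ be the disk of area $\theta2^{-k}$ centered at $(x_I,0)$. Its radius is less than $0.004\cdot2^{-k}$, so
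\begin{equation}\label{eq:probe}
|y|\le2^{-k}/200,\qquad |\xi-x_I|\le2^{-k}/200\qquad\text{on }P_I.
\end{equation}
The union $K$ of all these disks has area $\sigma-\theta$ and lies in $\{a(t)<\xi<a(t)+1\}$. Define the bar
\[
B=[-1,2]\times[-1-\theta/2,-1+\theta/2].
\]
It satisfies
\begin{equation}\label{eq:bar}
|B\cap\{\xi\le c\}|=\theta(c+1-\tau),\qquad -\tfrac12\le c\le\tfrac32.
\end{equation}
We will add further pieces so that the set
\[
V_t=K\cup\big(B\cap\{a(t)<\xi\le a(t)+1\}\big),
\]
which has area $\sigma$, becomes a $t$-cell.

\emph{Step 2: the oscillating imbalance.} For $|u|\le t_0$ let
\[
g_-(u)=\sigma,\qquad g_+(u)=\sigma+\theta\big(\sec^2u-a'(u)\big).
\]
Since $\theta\le\sigma/4$ and $|\theta a'|\le\sigma/16$, both functions take values in $[\sigma/2,2\sigma]$. Define
\begin{gather*}
L_\pm=\Big\{r(\cos u,-\sin u):\ |u|\le t_0,\ 4\le r\le\sqrt{16+2g_\pm(u)}\Big\},\\
S_\pm=(0,\pm6)+\big(L_\pm\cup(-L_\pm)\big).
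\end{gather*}
The part of $L_\pm$ with $u_1\le u\le u_2$ has area $\int_{u_1}^{u_2}g_\pm$. In particular, $|L_\pm|\le\sigma/5$. The four components of $S_+\cup S_-$ lie within $1/4$ of the four points $(\pm4,\pm6)$.

The line $\eta=\pm6$ passes through the center of symmetry of $S_\pm$, so it halves that set. Moreover, $\eta=r\sin(t-u)/\cos t$ at the point $r(\cos u,-\sin u)$. Consider the part of $S_+\cup S_-\cup B$ in the band $|\eta|\le6$. Its area to the left of the line $\xi=a(t)$ is
\[
\lambda=\int_{-t_0}^tg_++\int_t^{t_0}g_-+\theta\big(a(t)+1-\tan t\big).
\]
By the choice of $g_\pm$, this expression has zero derivative, so $\lambda$ does not depend on $t$. Neither does the area to the right of $\xi=a(t)+1$, which is
\[
\rho=|L_+|+|L_-|+2\theta-\lambda.
\]
Note that $\lambda,\rho\ge0$ and $\lambda+\rho<\sigma$.

\emph{Step 3: the first eight cuts.} Add the following closed disks, all of radius less than $1/10$.
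\[
\begin{array}{c|ccccccc}
&D_1&D_2&D_3&D_4&D_5&D_6&D_7\\ \hline
\text{center}&(10,0)&(0,8)&(8,0)&(0,-8)&(-4,0)&(4,-3)&(\frac12,2)\\
\text{area}&128\sigma&64\sigma-|L_+|&32\sigma&16\sigma-|L_-|&8\sigma-\lambda&6\sigma-\rho&\sigma
\end{array}
\]
Let $\Gamma_{k,\phi}$ be the disjoint union of $K$, $B$, $S_+$, $S_-$, and $D_1,\dots,D_7$. It does not depend on $t$, and its area is $256\sigma$.

We follow one branch of the partition. The positions of the pieces relative to each line are read off from $|\xi-x|\le|y|/20$ and $|\eta-y|\le|x|/20$. Each of the following five lines removes exactly half of the remaining area, so these are the first five cuts.
\[
\begin{array}{c|l|c}
\text{line}&\text{part removed}&\text{area removed}\\ \hline
\xi=9&D_1&128\sigma\\
\eta=6&D_2\text{ and half of }S_+&64\sigma\\
\xi=7&D_3&32\sigma\\
\eta=-6&D_4\text{ and half of }S_-&16\sigma\\
\xi=a(t)&D_5\text{ and the part of area }\lambda&8\sigma
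\end{array}
\]
What remains is $V_t\cup D_7$, which has area $2\sigma$ and lies in $\{\xi\le a(t)+1\}$, together with a set of area $6\sigma$ in $\{\xi>a(t)+1\}$ that contains $D_6$.

Since $|D_6|>4\sigma$, the sixth cut meets $D_6$, on which $\eta<-2$. Hence the upper half, of area $4\sigma$, contains $V_t\cup D_7$. The seventh cut is then $\xi=a(t)+1$, and its left half is $V_t\cup D_7$. The eighth cut, $\eta=3/2$, separates these two sets. Thus $V_t$ is a $t$-cell of depth $8$ whose address does not depend on $t$.

\emph{Step 4: the remaining cuts.} By Lemma~\ref{lem:tree}, applied to $V_t$ with $a=a(t)$, the sets
\[
F_I=P_I\cup\big(B\cap\{\xi\in a(t)+I\}\big),\qquad I\in\cD_k,
\]
are $t$-cells of $\Gamma_{k,\phi}$ of depth $2k+8$ with fixed addresses. We take their left halves.

The disk $P_I$ carries half the area of $F_I$. By~\eqref{eq:probe}, $F_I$ is therefore halved by a line $\xi=c$ with $|c-x_I|\le2^{-k}/200$. The left half has area $\theta2^{-k}$. By~\eqref{eq:bar}, the fraction of it that belongs to the bar is
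\[
q=2^k\big(c-a(t)-x_I+2^{-k-1}\big)=\frac12-\frac{\phi(4^kt)}8+2^k(c-x_I).
\]
We have $|y+1|\le1/400$ on $B$ and $|y|\le1/400$ on $P_I$. Hence $|\bar y+q|\le1/400$, and \eqref{eq:height} follows.
\end{proof}

\subsection{A four-dimensional rotation manifold}

We now use Lemma~\ref{lem:tree} a second time to place all frequencies in one image. The block of frequency $4^k$ has to be shrunk only by a factor of order $k$, so the loss is logarithmic.

\begin{theorem}\label{thm:lower}
There are a compact set $E\subset\R^2$, whose uniform probability measure $\mu_0$ belongs to $\cK$, and a number $h_0\in(0,t_0]$ with the following property. If $p\ge1$, $s,t\in[-t_0,t_0]$, $0<h=|t-s|\le h_0$, and $2^m\ge Ch^{-1}\log^2(1/h)$, then
\[
W_{\cA,p}^p(\mu_s,\mu_t)\ge\hat W_{m,p}^p(\mu_s,\mu_t)\ge\frac{c\,h^{1/2}}{\log^{p+2}(1/h)}.
\]
\end{theorem}

\begin{proof}
List the intervals in $\bigcup_{l\ge1}\cD_l$ as $I_1,I_2,\dots$ in order of nonincreasing length, so that $|I_j|\ge1/(j+1)$. Assign the pair $(k,\sin)$ to $I_{2k-1}$ and the pair $(k,\cos)$ to $I_{2k}$. If $(k,\phi)$ is assigned to $I$, then $|I|\ge1/(3k)$, and we put
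\[
E_I=(x_I,|I|)+\frac{|I|}{100}\,\Gamma_{k,\phi}\subset U_I.
\]
Let $E$ be the union of these sets and the segment $[0,1]\times\{0\}$. It is compact, lies in $\{|z|\le2\}$, and has null boundary, so $\mu_0\in\cK$. The area of $E_I$ is a fixed multiple of $|I|^2$. By Lemma~\ref{lem:tree} with infinitely many generations, each $E_I$ with $I\in\cD_l$ is a $t$-cell of depth $2l$ with a fixed address.

Given $s$ and $t$, choose $k\ge1$ with $1/2<4^kh\le2$. Then
\[
|e^{i4^ks}-e^{i4^kt}|\ge2\sin(1/4)>\sqrt2/3,
\]
so $|\phi(4^ks)-\phi(4^kt)|\ge1/3$ for some $\phi\in\{\sin,\cos\}$. Let $I\in\cD_l$ be the interval to which $(k,\phi)$ is assigned.

Proposition~\ref{prp:block} provides $2^k$ addresses $b$ of length $m_0=2l+2k+9$ for which the centers of mass $\bar z_s,\bar z_t$ of the $s$-cell and the $t$-cell satisfy
\[
|\bar z_s-\bar z_t|\ge\frac{|I|}{100}\Big(\frac1{24}-\frac2{100}\Big)\ge\frac1{15000\,k}.
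\]
Since $h\le2\cdot4^{-k}$, for sufficiently small $h_0$ we get
\[
|z_b(\mu_s)-z_b(\mu_t)|=|R_s\bar z_s-R_t\bar z_t|\ge\frac1{15000\,k}-2h\ge\frac1{30000\,k}.
\]
These cells have total mass $2^{k-m_0}=2^{-k-9}|I|^2\ge c\,h^{1/2}k^{-2}$. Consequently,
\[
\hat W_{m_0,p}^p(\mu_s,\mu_t)\ge c\,h^{1/2}k^{-p-2}.
\]
Finally, $k\le C\log(1/h)$ and $2^{m_0}\le Ck^2/h$, so monotonicity in $m$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:max}
For every $p\ge1$,
\[
\max_{\mu_0\in\cK}\ \dim_H\big(\cM(\mu_0),W_{\cA,p}\big)=2p.
\]
The maximizers are dense in $\cK$ in total variation.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the measure of Theorem~\ref{thm:lower}, the map $\mu_t\mapsto t$, $t\in[0,h_0]$, is well defined and H\"older with every exponent less than $2p$. Its image is an interval, so the dimension is at least $2p$.

Now let $\mu\in\cK$ and $0<\varepsilon<1$. Choose $l$ with $4^{-l}<\varepsilon$. For each word $b$ of length $2l$, take a closed rectangle $Q_b'$ in the interior of $Q_b^\mu$ with $\mu(Q_b')\ge(1-\varepsilon)4^{-l}$. Put $\nu=\sum_b4^{-l}\nu_b$, where $\nu_b=\mu(\cdot\mid Q_b')$ for all words but one. For the remaining word, let $\nu_b$ be uniform on a small homothetic copy of $E$ inside $Q_b'$. Then $\nu\in\cK$, and its total variation distance to $\mu$ is at most $2\varepsilon$.

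For small $|t|$ we have $R_tQ_b'\subset Q_b^\mu$ for all $b$. Hence the cuts of $\mu$ down to depth $2l$ are also cuts of $R_t\sharp\nu$, and the rotated copy of $E$ fills a cell of even depth with a fixed address. The proof of Theorem~\ref{thm:lower} now applies to $\nu$ on a smaller interval of angles, with different constants.
\end{proof}

\section{General schedules}\label{sec:general}

For an unbalanced schedule, Lemma~\ref{lem:mismatch} may lose track of the cells while they are still tall. We will show that such cells usually carry almost a product measure, and that later cuts then matter little. Throughout this section $J\ge1$ is an integer and $\varepsilon=2^{-J}$.

\subsection{Almost product cells}

\begin{lemma}\label{lem:product}
Let $(X,Y)$ have an absolutely continuous law on a rectangle of height $H$, sliced according to any schedule. Let $G$ be the distribution function of $Y$, let $G_x$ be its conditional distribution function given $X=x$, and put
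\[
\beta=\E\|G_X-G\|_\infty.
\]
Let $U\in[0,1]$ be the number whose binary digits are the bits that $(X,Y)$ receives at horizontal cuts. Then $U$ is uniform, and the quantile function $G^{-1}$ satisfies
\[
\E|Y-G^{-1}(U)|\le CH(J\varepsilon+J^2\beta).
\]
\end{lemma}

\begin{proof}
The bits of the address are independent and fair, and the direction of each cut is determined by the preceding bits. Hence $U$ is uniform.

Let $\nu_1$ be the law of $X$ and put $\delta(x)=\|G_x-G\|_\infty$. Let $\delta^*(x)\le1$ be the supremum of the $\nu_1$-averages of $\delta$ over intervals containing $x$. The maximal inequality on the line gives $\nu_1(\delta^*>v)\le2\beta/v$. Integrating over $\varepsilon\le v\le1$, we obtain
\begin{equation}\label{eq:maximal}
\E\,\delta^*(X)\le\varepsilon+2J\beta.
\end{equation}

Suppose that a cell $I\times[y_0,y_1]$ containing $(X,Y)$ is cut at height $c$. The $\nu_1$-average $\bar G$ of $G_x$ over $I$ satisfies $2\bar G(c)=\bar G(y_0)+\bar G(y_1)$ and $\|\bar G-G\|_\infty\le\delta^*(X)$. Therefore
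\[
\Big|G(c)-\frac{G(y_0)+G(y_1)}2\Big|\le2\delta^*(X).
\]
By induction, after $j$ horizontal cuts the values of $G$ at the bottom and top of the cell are within $2j\delta^*(X)$ of the endpoints of the dyadic interval given by the first $j$ digits of $U$. Taking $j=J$ gives
\[
|G(Y)-U|\le r(X),\qquad r=\varepsilon+2J\delta^*.
\]

The variable $G(Y)$ is uniform. Given $X=x$, its distribution function differs from the uniform one by at most $\delta(x)$. Hence, for every $v$,
\[
\Pb\big(G(Y)\le v<U\big)\le\Pb\big(v-r(X)<G(Y)\le v\big)\le\E\,r(X)+2\beta.
\]
The event $\{U\le v<G(Y)\}$ has the same probability, because both variables are uniform. Since $Y=G^{-1}(G(Y))$ almost surely, taking $v=G(y)$ shows that the level $y$ separates $Y$ from $G^{-1}(U)$ with probability at most $2\E\,r(X)+4\beta$. Integrate in $y$ and apply~\eqref{eq:maximal}.
\end{proof}

We next introduce a quantity that controls $\beta$ in all narrow cells at once. Let $f_t$ be the density of $\mu_t$, and define $\Phi_t(x)\in C[-1,1]$ and its local average by
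\[
\Phi_t(x)(y)=\int_{-1}^yf_t(x,y')\,dy',\qquad \bar\Phi_t(x)=\frac1{2w}\int_{x-w}^{x+w}\Phi_t(x')\,dx',
\]
where $w>0$. Put
\[
O_{t,w}(x)=\|\Phi_t(x)-\bar\Phi_t(x)\|_\infty+\|\Phi_t(x+w)-\Phi_t(x-w)\|_\infty.
\]
The derivative of $\bar\Phi_t$ is $(\Phi_t(x+w)-\Phi_t(x-w))/(2w)$. So, for every interval $I'$ of length at most $2w$ and every $x_0\in I'$,
\begin{equation}\label{eq:osc}
\int_{I'}\|\Phi_t(x)-\bar\Phi_t(x_0)\|_\infty\,dx\le\int_{I'}O_{t,w}(x)\,dx.
\end{equation}

\begin{proposition}\label{prp:vertical}
Let $h=|t-s|>0$, and suppose that $w=12MJh/\varepsilon\le1/2$. Let $(X^s,Y^s)$ have law $\mu_s$, and let $(X^t,Y^t)$ be its image under the no-collision map to $\mu_t$ for an arbitrary schedule. Then
\[
\E|Y^s-Y^t|\le CJ^3\varepsilon+CJ^2\big(\|O_{s,w}\|_{L^2(\R)}+\|O_{t,w}\|_{L^2(\R)}\big).
\]
\end{proposition}

\begin{proof}
Put $e=12MJh=\varepsilon w$, and note that $h\le\min(\varepsilon,w/2)$. Along each branch, stop at the first word $b$ for which one of the following holds:
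\begin{enumerate}
\item $J$ horizontal cuts have been made;
\item $2^{-|b|}\le2e$;
\item at least one of $Q_b^s,Q_b^t$ has width at most $w$.
\end{enumerate}
Divide the finitely many stopping words into classes $\cT_1,\cT_2,\cT_3$ according to the first condition that applies. The empty word is not among them.

The parent of a stopping word fails condition 2, and the cuts leading to a stopping word form at most $2J+1\le3J$ runs. Lemma~\ref{lem:mismatch} therefore gives
\[
e_b\le e<2^{-|b|},\qquad \operatorname{dist}(Q_b^s,Q_b^t)\le h.
\]
Write $H_b=H_b^s+H_b^t$, and let $\Delta_b$ be the contribution of the cell $b$ to $\E|Y^s-Y^t|$. Then $\Delta_b\le2^{-|b|}(H_b+h)$. By Lemma~\ref{lem:size}, the class $\cT_1$ contributes at most $4\varepsilon+h$.

For $b\in\cT_2\cup\cT_3$ we have $\varepsilon w<2^{-|b|}\le2Mw$, so $|b|$ takes at most $CJ$ values. At both angles, the parent of $b$ has width greater than $w$. Cells of one depth have disjoint interiors in $[-1,1]^2$, so at each angle the heights of such parents of one depth add up to at most $4/w$. Hence
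\begin{equation}\label{eq:count}
e\sum_{b\in\cT_2\cup\cT_3}H_b\le\frac{CJe}{w}=CJ\varepsilon.
\end{equation}
In particular, $\cT_2$ contributes at most $CJ\varepsilon$.

Now fix $b\in\cT_3$ and condition on this cell. Let $G^s,G^t$ and $\beta_b^s,\beta_b^t$ be the quantities of Lemma~\ref{lem:product} for the two conditional laws. Matched points have the same address, so they have the same $U$.

The quantity $\E|(G^s)^{-1}(U)-(G^t)^{-1}(U)|$ is the $W_1$ distance between the conditional laws of $Y^s$ and $Y^t$. The coupling $(Z,Z')$ of Lemma~\ref{lem:mismatch} matches all but a fraction $2^{|b|}e$ of these laws within distance $h$. The rest can be matched within distance $H_b+h$. So this quantity is at most $h+2^{|b|}eH_b$. The triangle inequality and Lemma~\ref{lem:product} give
\begin{equation}\label{eq:delta}
\Delta_b\le2^{-|b|}(h+CJ\varepsilon)+eH_b+CJ^2\,2^{-|b|}\big(H_b^s\beta_b^s+H_b^t\beta_b^t\big).
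\end{equation}

It remains to bound $\beta_b^t$; the argument for $s$ is the same. Write $Q_b^t=I\times[y_0,y_1]$. There is an interval $I'\subset I$ of length at most $2w$ such that $\mu_t((I\setminus I')\times[y_0,y_1])\le e$. Indeed, if $|I|\le w$, take $I'=I$. Otherwise $Q_b^s$ has width at most $w$, and we take the points of $I$ within $h$ of its projection to the $x$-axis.

Fix $x_0\in I'$. For $y\in[y_0,y_1]$ define the nondecreasing functions
\[
g_x(y)=\Phi_t(x)(y)-\Phi_t(x)(y_0),\qquad g_*(y)=\bar\Phi_t(x_0)(y)-\bar\Phi_t(x_0)(y_0).
\]
The conditional distribution functions in the cell satisfy $g_x=g_x(y_1)G_x$. Similarly, write $g_*=g_*(y_1)G_*$ with $G_*$ a distribution function on $[y_0,y_1]$. Then
\[
g_x(y_1)\|G_x-G_*\|_\infty\le2\|g_x-g_*\|_\infty\le4\|\Phi_t(x)-\bar\Phi_t(x_0)\|_\infty.
\]
Since $G^t$ is the average of the $G_x$ with weights $g_x(y_1)$, inequality~\eqref{eq:osc} gives
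\[
2^{-|b|}\beta_b^t\le2\int_Ig_x(y_1)\|G_x-G_*\|_\infty\,dx\le2e+8\int_IO_{t,w}(x)\,dx.
\]
Multiply by $H_b^t$ and sum over $\cT_3$. The cells have disjoint interiors, so by~\eqref{eq:count},
\[
\sum_{b\in\cT_3}2^{-|b|}H_b^t\beta_b^t\le CJ\varepsilon+8\int_{[-1,1]^2}O_{t,w}(x)\,dx\,dy\le CJ\varepsilon+C\|O_{t,w}\|_{L^2}.
\]
Summing~\eqref{eq:delta} finishes the proof.
\end{proof}

\subsection{Averaging over the angle}

At a particular angle, $O_{t,w}$ can be large even for very small $w$, as happens for an image with fine vertical stripes. The next lemma limits how often this occurs.

\begin{lemma}\label{lem:smoothing}
There is a function $\Psi\ge0$ on $[0,2\pi]$, depending only on $\mu_0$ and $J$, with $\int\Psi\le CJ$ and the following property. For every interval $\Theta\subset[0,2\pi]$ of length $h>0$, every $t\in\Theta$, and every $w\ge h$,
\[
\|O_{t,w}\|_{L^2}^2\le C\varepsilon^2+CJ\,\frac wh\int_\Theta\Psi.
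\]
\end{lemma}

\begin{proof}
Put $\kappa(v)=(1+|v|)^{-1}$ for $|v|\le\varepsilon^{-2}$, and $\kappa(v)=0$ otherwise. For $|y|\le1$, the Fourier transform of the indicator of $[-1,y]$ is bounded by $C/(1+|v|)$. Use Parseval's identity, and apply the Cauchy--Schwarz inequality separately on $|v|\le\varepsilon^{-2}$ and on its complement. For $g\in L^2(\R)$ this gives
\[
\sup_{|y|\le1}\Big|\int_{-1}^yg\Big|^2\le CJ\int\kappa|\hat g|^2+C\varepsilon^2\|g\|_{L^2}^2.
\]

We apply this to both terms of $O_{t,w}(x)$ and integrate in $x$. With frequency $\zeta=(\zeta_1,\zeta_2)$, these terms come from applying to $f_t$ the multipliers $1-\sin(w\zeta_1)/(w\zeta_1)$ and $2i\sin(w\zeta_1)$. Their squared moduli are at most
\[
C\min(1,w|\zeta|)\le C\frac wh\min(1,h|\zeta|).
\]
Writing $f=f_0$ and using $\|f\|_{L^2}^2\le M$, we obtain
\begin{equation}\label{eq:fourier}
\|O_{t,w}\|_{L^2}^2\le C\varepsilon^2+CJ\frac wh\int_{\R^2}\kappa(\zeta_2)\min(1,h|\zeta|)\,|\hat f(R_{-t}\zeta)|^2\,d\zeta.
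\end{equation}

Fix $\zeta\ne0$, and put $\psi(u)=\hat f(R_{-u}\zeta)$ and $\ell=\min(h,1/|\zeta|)$. The fundamental theorem of calculus, on a subinterval of $\Theta$ of length $\ell$ containing $t$, gives
\[
|\psi(t)|^2\le\frac2\ell\int_\Theta|\psi|^2+2\ell\int_\Theta|\psi'|^2.
\]
We have $|\psi'(u)|\le|\zeta|\,|\nabla\hat f(R_{-u}\zeta)|$ and $\ell|\zeta|=\min(1,h|\zeta|)\le1$. With $N=|\hat f|^2+|\nabla\hat f|^2$, it follows that
\[
\min(1,h|\zeta|)\,|\psi(t)|^2\le2|\zeta|\int_\Theta N(R_{-u}\zeta)\,du.
\]
Substituting in~\eqref{eq:fourier} proves the desired inequality with
\[
\Psi(u)=\int_{\R^2}\kappa(\zeta_2)\,|\zeta|\,N(R_{-u}\zeta)\,d\zeta.
\]

Finally, $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$, so for every $r>0$,
\[
\int_0^{2\pi}\kappa(r\sin\alpha)\,r\,d\alpha\le2\pi\log(1+\varepsilon^{-2})\le CJ.
\]
In polar coordinates this yields $\int_0^{2\pi}\Psi\le CJ\int_{\R^2}N$. Since $f$ is supported in the unit disk, Plancherel's theorem gives $\int N\le C\|f\|_{L^2}^2\le CM$.
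\end{proof}

\begin{theorem}\label{thm:general}
Let $\mu_0\in\cK$. For every $J\ge1$ there is a partition of $[0,2\pi]$ into at most $CJ8^J$ intervals such that
\[
W_{\cS,1}(\mu_s,\mu_t)\le CJ^32^{-J}
\]
for all $s,t$ in the same interval and all schedules $\cS$. In particular, for every schedule and every $p\ge1$,
\[
\dim_H(\cM(\mu_0),W_{\cS,p})\le\overline{\dim}_B(\cM(\mu_0),W_{\cS,p})\le3p.
\]
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $J$ is so large that $12MJ\varepsilon^2\le1/2$. Proposition~\ref{prp:vertical} and Lemma~\ref{lem:smoothing} also hold with the roles of $x$ and $y$ exchanged. Let $\tilde\Psi$ be the function obtained in that case. Divide $[0,2\pi]$ into at most $CJ\varepsilon^{-3}$ intervals, on each of which $1+\Psi+\tilde\Psi$ has integral at most $\varepsilon^3$. This partition does not depend on the schedule.

Let $s<t$ lie in one interval. Then $h=t-s\le\varepsilon^3$, so $w=12MJh/\varepsilon\le1/2$. Lemma~\ref{lem:smoothing} with $\Theta=[s,t]$ gives
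\[
\|O_{s,w}\|_{L^2}^2+\|O_{t,w}\|_{L^2}^2\le C\varepsilon^2+CJ\cdot\frac J\varepsilon\cdot\varepsilon^3\le CJ^2\varepsilon^2.
\]
By Proposition~\ref{prp:vertical}, $\E|Y^s-Y^t|\le CJ^3\varepsilon$. The same bound holds for $\E|X^s-X^t|$, which proves the first assertion.

By~\eqref{eq:p1}, $\cM(\mu_0)$ is then covered by $CJ8^J$ sets of $W_{\cS,p}$-diameter at most $(CJ^32^{-J})^{1/p}$. Letting $J\to\infty$ gives the dimension bound.
\end{proof}

\section{Consequences for manifold learning}\label{sec:ml}

Algorithms such as multidimensional scaling see finitely many rotations and finitely many features. Theorem~\ref{thm:lower} applies once the number of cells exceeds the number of samples by a logarithmic factor. Recall that the distortion of an embedding is the product of its Lipschitz constant and that of its inverse.

\begin{corollary}
Let $\mu_0$ be the measure of Theorem~\ref{thm:lower}, and let $t_i=ih_0/n$ for $1\le i\le n$. Let $d$ be either $W_{\cA,2}$, or $\hat W_{m,2}$ with $2^m\ge Cn\log^2n$. Then, as $n\to\infty$,
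\[
\sum_{i=1}^{n-1}d(\mu_{t_i},\mu_{t_{i+1}})=n^{3/4+o(1)}.
\]
Moreover, for $D\in\{1,2,3\}$, every embedding of $(\{\mu_{t_i}\},d)$ in $\R^D$ has distortion at least $n^{1/D-1/4-o(1)}$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, consecutive samples are at distance $n^{-1/4+o(1)}$, which gives the sum. All pairwise distances lie between $n^{-1/4-o(1)}$ and $4$. Rescale an embedding of distortion $L$ so that it does not contract distances. Its image consists of $n$ points that are $n^{-1/4-o(1)}$-separated and lie in a ball of radius $4L$. Comparing volumes gives $n\le(CLn^{1/4+o(1)})^D$.
\end{proof}

In $W_2$ the same sum stays bounded. With no-collision distances, finer sampling makes the measured length diverge, and the distortion of every planar picture of the data grows at least like $n^{1/4-o(1)}$.

\begin{remark}
Corollary~\ref{cor:max} is sharp for the alternating schedule. For the supremum of the dimension over all schedules, we have shown only that it lies between $2p$ and $3p$. Also, our extremal image has infinitely many components. We do not know the largest dimension for connected or smooth images. For two disjoint disks and the distance $W_{\cA,2}$, Proposition~\ref{prp:two} and Theorem~\ref{thm:upper} place the dimension between two and four, and its exact value remains open.
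\end{remark}

\end{document}
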